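# How Much Can Packet Erasures Accelerate Federated Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) in which a central node (CN) averages the last update it has received from each of $N$ devices. With an error-free downlink, this rule cannot outperform gradient descent. We show that if the downlink also erases packets, the same rule can be much faster than error-free FL, with a constant learning rate and no momentum term. We also prove matching limits. For smooth convex local losses with condition number $\kappa$, the largest speedup over all memoryless erasure laws and all learning rates is $\Theta(\min\{\sqrt\kappa,N^{1/4}\})$. For quadratic or identical losses it is $\Theta(\min\{\sqrt\kappa,N^{1/3}\})$. For quadratic losses and links that fail independently in the two directions, it is $\Theta(\min\{\sqrt\kappa,N^{1/4}\})$.

## I. Introduction

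Low-power devices that train a model by FL [2] lose many of their packets. A simple remedy is for the CN to store one local model per device and use the stored copy when a packet is missing. Shirvanimoghaddam, Salari, Gao and Guha [1] studied this remedy with uplink erasure probability $\epsilon$ and an error-free downlink. For $\epsilon\le 1/(2\kappa)$, they gave an $O(1/t)$ bound on the time-averaged squared error. They also observed that reuse slows learning when the devices hold similar data.

Averaging stored local models is also the basis of MISO [3], Finito [4] and the delay-tolerant method of [5], all of which converge linearly. The minibatch analysis in [6] gives order $\kappa\log(1/\delta)$ rounds for accuracy $\delta$ when enough devices report, as for gradient descent (GD). Work on errors in both directions, such as [7], asks how much error FL can tolerate. Faster methods, such as [8], add momentum explicitly.

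The closest idea to ours is due to Mitliagkas et al. [9]. They showed that geometrically stale *gradients* produce heavy-ball momentum [10] in the expected iterate of asynchronous stochastic GD. It is also known that Nesterov's method [11] can be viewed as averaging long gradient steps [12]. Neither observation controls the fluctuations caused by finitely many random links, and these fluctuations turn out to determine the speedup.

We determine how fast the rule of [1] can be when erasures are allowed in both directions. Under the assumptions of [1] on the losses, the optimal number of rounds per constant-factor reduction of the error is
$$\Theta\big(\sqrt\kappa+\kappa/N^{1/4}\big).$$
Plain averaging therefore reaches Nesterov's order exactly when $N$ is at least of order $\kappa^2$. For least squares, order $\kappa^{3/2}$ devices are necessary and sufficient. To our knowledge, neither the acceleration of this rule nor these limits were known.

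Section II describes the model and Section III states the bounds. Section IV derives their consequences, and Section V concludes. The main proofs are in the appendices.

## II. System Model

### A. FL with erasures in both directions

Write $\operatorname{avg}$ for the average over $i=1,\dots,N$. The goal is to find the minimizer $w^*$ of $F=\operatorname{avg}F_i$.

In round $t$, let $D_i^t=1$ if device $i$ receives the global parameter $w^t$, and let $U_i^t=1$ if its uplink packet arrives. Otherwise these indicators are $0$. The pairs $(D_i^t,U_i^t)$ are i.i.d. over devices and rounds, with
$$a=\Pr\{D=1\}>0,\qquad b=\Pr\{U=1\}>0,\qquad c=\Pr\{D=U=1\}.$$
The two directions are independent when $c=ab$.

A device that receives $w^t$ takes one GD step with learning rate $\eta$. Every device then sends its latest local model $u_i$, and the CN averages its stored copies $z_i$:
$$
\begin{aligned}
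y_i^t&=w^t-\eta\nabla F_i(w^t), & u_i^{t+1}&=D_i^t\,y_i^t+(1-D_i^t)\,u_i^t,\\
z_i^{t+1}&=U_i^t\,u_i^{t+1}+(1-U_i^t)\,z_i^t,\qquad & w^{t+1}&=\operatorname{avg}z_i^{t+1}.
\end{aligned}\tag{1}
$$
Initially $u_i^0=z_i^0=w^0$. For $a=1$ and $b=1-\epsilon$, this is the reuse rule of [1], without the simplifying assumption that a stored copy is only one round old.

### B. Losses and speedup

Each $F_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. For smooth convex $F$, strong convexity is equivalent to the condition $\|\nabla F(x)-\nabla F(y)\|\ge\mu\|x-y\|$ of [1]. Call this class $\mathcal C$. Its subclasses $\mathcal C_{\rm quad}$ and $\mathcal C_{\rm id}$ have quadratic and identical local losses, respectively.

Let $\Delta=\|w^0-w^*\|^2+L^{-2}\operatorname{avg}\|\nabla F_i(w^*)\|^2$. For a given class, channel and learning rate, define the convergence factor and the *speedup* by
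$$
\rho=\limsup_{t\to\infty}\Big(\sup\frac{\mathbb E\|w^t-w^*\|^2}{\Delta}\Big)^{1/(2t)},\qquad S=\kappa(1-\rho).\tag{2}
$$
The supremum is over all dimensions, instances and starting points with $\Delta>0$. When $S>0$, a constant-factor reduction of the error asymptotically takes order $\kappa/S$ rounds. Error-free FL is GD, whose best speedup is $2\kappa/(\kappa+1)\in[1,2)$.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$
\sigma=a+b-c,\quad k=b-c,\quad q=ab/\sigma,\quad h=\eta L,\quad \nu=\eta\mu,\quad \alpha=abh .
$$
We often use the identity $c\sigma+(a-c)k=ab$.

## III. Performance Analysis of FL with Two-Way Erasures

We drop the round index and mark the next round by $+$. The symbol $\mathbb E_t$ denotes expectation given the earlier rounds.

**Lemma 1.** *Let $v=\operatorname{avg}u_i$, $d=v-w$ and $g=\eta\nabla F(w)$. Then*
$$
w^+=w+kd-cg+\xi,\qquad v^+=v-ad-ag+\zeta,\tag{3}
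$$
*where $\mathbb E_t\xi=\mathbb E_t\zeta=0$. With $V=c\operatorname{avg}\|y_i-z_i\|^2+k\operatorname{avg}\|u_i-z_i\|^2$,*
$$
N\mathbb E_t\|\zeta\|^2\le a\operatorname{avg}\|y_i-u_i\|^2,\qquad (1-b)V\le N\mathbb E_t\|\xi\|^2\le V.\tag{4}
$$
*These relations also hold in each coordinate separately.*

*Proof.* The increment of $u_i$ is $y_i-u_i$ with probability $a$, and zero otherwise. The increment $X_i$ of $z_i$ is $y_i-z_i$ with probability $c$, is $u_i-z_i$ with probability $k$, and is zero otherwise. Taking means gives (3). The devices are conditionally independent, so their variances add, and each variance is at most the second moment. Finally, $\|\mathbb E_tX_i\|^2\le b\,\mathbb E_t\|X_i\|^2$ by Cauchy–Schwarz, which gives the lower bound. ∎

Omitting the noise in (3) and eliminating $v$ gives
$$
w^{t+1}=w^t+(1-\sigma)(w^t-w^{t-1})-ab\,g^t-(c-ab)(g^t-g^{t-1}).\tag{5}
$$
The momentum coefficient is the probability that both links fail. The coefficient of the gradient difference is the covariance of the two links. With $\eta=1/\mu$, two classical methods appear:

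- Independent links with erasure probability $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ give Polyak's tuned heavy-ball method.
- The channel $a=b=\kappa^{-1/2}$, $c=2a^2/(1+a)$ gives Nesterov's method.

Such large learning rates also make the noise large. The following theorems concern the actual random iteration (1).

### A. Achievable speedup

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $a=b=p\le1/8$ and $1\le h\le\min\{\kappa,1/(4p^2)\}$. Suppose that one of these conditions holds:*

1. *the class is $\mathcal C$, $c=4p^2$ and $N\ge C_1h^2$;*
2. *the class is $\mathcal C_{\rm quad}$ or $\mathcal C_{\rm id}$, $c=4p^2$ and $N\ge C_1h/p$;*
3. *the class is $\mathcal C_{\rm quad}$, $c=p^2$ and $N\ge C_1h^2$.*

*Then, for all $t\ge0$,*
$$
\mathbb E\|w^t-w^*\|^2\le Ch^3\Delta\Big(1-\frac{ph}{C\kappa}\Big)^t .
$$
*In particular, $S\ge ph/C$.*

*Proof.* See Appendix A. ∎

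### B. Limits on the speedup

**Theorem 2.** *The following bounds hold for every channel and every $\eta>0$. Parts 1–3 hold for each of the three classes.*

1. *If $c=\min\{a,b\}$, and in particular if either link is error-free, then $S\le2\kappa/(\kappa+1)$.*
2. *In all cases, $S\le\min\{2\sqrt\kappa,\,16N^{1/3}\}$.*
3. *If $c\le ab$, then $S\le16N^{1/4}$. If $a=b=p\le1/8$ and $c=p^2$, then also $S\le8\min\{p\kappa,\,1/p,\,p\sqrt N\}$.*
4. *For the class $\mathcal C$, $S\le CN^{1/4}$.*

*Proof.* See Appendix B for parts 1–3 and Appendix C for part 4. ∎

Part 1 is elementary. It reflects the fact, noted for MISO in [6], that the expected step is then a gradient step.

Part 4 cannot be proved with quadratic or identical losses, by Theorem 1. The idea is that a single delivered packet makes $w$ jump slightly. If the loss is steep on only one side, this jump turns into a lasting velocity. In our example, each coordinate displaced in this way can cause jumps in $N$ further coordinates.

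## IV. Results and Discussion

**Corollary 1.** *For all $N\ge1$ and $\kappa\ge1$, the supremum of $S$ over learning rates and over the indicated channels is as follows, up to absolute constants.*

| Losses | Channels | Largest speedup |
|---|---|---|
| any of the three classes | error-free downlink | $1$ |
| $\mathcal C$ | all | $\min\{\sqrt\kappa,N^{1/4}\}$ |
| $\mathcal C_{\rm quad}$ or $\mathcal C_{\rm id}$ | all | $\min\{\sqrt\kappa,N^{1/3}\}$ |
| $\mathcal C_{\rm quad}$ | independent directions | $\min\{\sqrt\kappa,N^{1/4}\}$ |

*Proof.* Theorem 2 gives the upper bounds, and error-free links attain the first row. For the other rows, apply Theorem 1 with $p=1/(2\sqrt h)$. Take $h=\min\{\kappa,(N/C_1)^{1/2}\}$ in the second and fourth rows, and $h=\min\{\kappa,(N/(2C_1))^{2/3}\}$ in the third. If this gives $h<16$, the claimed order is constant and error-free links attain it. ∎

For quadratic losses, the theorems also describe a fixed channel. Let the two links be independent, each with erasure probability $\epsilon\ge7/8$, and let $N\ge C_1$. Taking the largest $h$ allowed by Theorem 1 gives
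$$
\sup_\eta S=\Theta\Big(\min\Big\{\frac1{1-\epsilon},\ (1-\epsilon)\kappa,\ (1-\epsilon)\sqrt N\Big\}\Big).
$$
The order of the speedup therefore *increases* with the erasure probability until $1-\epsilon$ falls to $\max\{\kappa^{-1/2},N^{-1/4}\}$.

Devices can also create erasures by ignoring broadcasts or staying silent. This gives acceleration on the channel of [1] with no change at the CN.

**Corollary 2.** *Let the downlink be error-free, let the uplink erasure probability be any $\epsilon<1$, and let $N\ge C_1\kappa^2$. With $\eta=1/\mu$ and private coin flips at the devices, the reuse rule attains $\mathbb E\|w^t-w^*\|^2\le\delta\Delta$ on $\mathcal C$, for $\delta\le1/2$, within*
$$
O\Big(\Big(\sqrt\kappa+\frac1{1-\epsilon}\Big)\log\frac\kappa\delta\Big)
$$
*rounds. Each device computes $O(\log(\kappa/\delta))$ gradients in expectation.*

*Proof.* Put $p=\min\{\kappa^{-1/2},1-\epsilon\}/8$. In each round, a device refreshes its model with probability $p$. It transmits with probability $4p/(1-\epsilon)$ if it has just refreshed, and with probability $(p-4p^2)/((1-p)(1-\epsilon))$ otherwise. This realizes $a=b=p$ and $c=4p^2$. Apply Theorem 1 with $h=\kappa$. ∎

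For identical losses, averaging only the fresh updates amounts to GD. The first row of the table thus supports the observation in [1] that reuse gains nothing in this case. The third row shows that a lossy downlink can reverse the comparison by an unbounded factor.

The results have several limitations. They assume exact gradients and one local step, and the constants are not optimized. Theorem 2 concerns the rule (1) rather than all algorithms, and its fourth part uses a dimension that grows with the time horizon. We have not determined the speedup for non-quadratic losses with independent directions. There (5) is the heavy-ball method, which does not attain the accelerated rate on general smooth strongly convex functions [14].

## V. Conclusions

When both the devices and the CN reuse old models, two-way erasures make plain averaging a momentum method whose coefficients are set by the channel. We determined, up to constants, the largest resulting speedup for every network size and condition number. Full acceleration requires order $\kappa^2$ devices for general smooth convex losses, and order $\kappa^{3/2}$ for quadratic or identical ones. No acceleration is possible if every device acts on every broadcast.

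## Appendix A: Proof of Theorem 1

We combine a potential of Nesterov's type [11] with a term for the stored models, as is customary in variance reduction [6].

**Normalization.** Subtract $w^*$ from $w$, and subtract $w^*-\eta\nabla F_i(w^*)$ from $y_i,u_i,z_i$. Since $\operatorname{avg}\nabla F_i(w^*)=0$, the iteration keeps its form, with $y_i=w-\nabla f_i(w)$ and
$$f_i(x)=\eta\big[F_i(w^*+x)-F_i(w^*)-\langle\nabla F_i(w^*),x\rangle\big].$$
Put $f=\operatorname{avg}f_i\ge0$, so that $g=\nabla f(w)$. Convexity, strong convexity and cocoercivity give
$$
f(w)\le\langle g,w\rangle,\qquad \nu\|w\|^2\le\langle g,w\rangle,\qquad \|g\|^2\le\operatorname{avg}\|y_i-w\|^2\le h\langle g,w\rangle.\tag{6}
$$
The hypotheses imply $\nu\le1$, $3p/2\le\sigma\le2p\le1/4$ and $q,k\in[p/2,p]$. Define
$$
\ell=\frac k{1-\sigma},\quad \gamma=\frac{c-p^2}{1-\sigma},\quad \Omega=\frac q\sigma+1-\sigma,\quad x=w+\frac k\sigma d,\quad r=w-\ell d.
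$$
Then $1\le\Omega\le3/2$ and $h\ell^2\le4/9$.

A tilde denotes the value after one noiseless step of (3). Using $c\sigma+k^2=p^2$, we find
$$
\tilde d=(1-\sigma)d-kg,\qquad \tilde x=x-qg,\qquad \tilde r=w-\gamma g .
$$
Hence $\Phi_0=(\|x\|^2+\|d\|^2)/2$ satisfies $\Phi_0\ge\|w\|^2/4$ and
$$
\tilde\Phi_0-\Phi_0\le-\frac p2\langle g,w\rangle-p\|d\|^2-\Omega k\langle g,d\rangle+\frac{q^2+k^2}2\|g\|^2.\tag{7}
$$

**Potentials.** Let $G=\operatorname{avg}\|y_i-w\|^2+\|d\|^2$. In each case we find functions $\Phi,\mathcal E$ of $(w,v)$ and numbers $\Gamma,\Lambda\ge1$ such that $\nabla\Phi$ is $\Gamma$-Lipschitz and
$$
\tilde\Phi\le\Phi-\frac p4\mathcal E,\qquad \frac{\|w\|^2}{8h}\le\Phi\le\frac{C\mathcal E}\nu,\qquad G\le\Lambda\mathcal E.\tag{8}
$$

*General or identical losses, $c=4p^2$.* Take
$$\Phi=\Phi_0+\Omega(1-\sigma)f(r),\qquad \mathcal E=\langle g,w\rangle+\|d\|^2+p\|g\|^2.$$
Since $\gamma\le4p^2\le1/h$, smoothness and convexity give
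$$
f(\tilde r)\le f(w)-\tfrac\gamma2\|g\|^2\le f(r)+\ell\langle g,d\rangle-\tfrac\gamma2\|g\|^2 .
$$
Multiply by $\Omega(1-\sigma)$ and add (7). The terms in $\langle g,d\rangle$ cancel, and the coefficient of $\|g\|^2$ is at most $p^2-3p^2/2$. Thus $\tilde\Phi\le\Phi-p\mathcal E/2$.

Also $f(r)\le f(w)+\ell\|g\|\|d\|+h\ell^2\|d\|^2/2$. With (6), this yields
$$
\Phi\le C\big(\|w\|^2+\|d\|^2+\langle g,w\rangle\big).\tag{9}
$$
So (8) holds with $\Gamma=Ch$ and $\Lambda=h$. For identical losses, $G=\|g\|^2+\|d\|^2$, and we may instead take $\Lambda=1/p$.

*Quadratic losses, $c=4p^2$.* Let $H$ be the Hessian of $f$, with eigenvalues $s_j\in[\nu,h]$. The noiseless step decouples in an eigenbasis of $H$. Let $\Phi^{(j)},\mathcal E^{(j)}$ be the functions above for the $j$th scalar problem, and take
$$
\Phi=\sum_j\frac{\Phi^{(j)}}{1+ps_j},\qquad \mathcal E=\sum_j\frac{\mathcal E^{(j)}}{1+ps_j}\ge\langle g,w\rangle+\frac{\|d\|^2}{2h}.
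$$
The gradient of $\Phi^{(j)}$ is $C(1+s_j)$-Lipschitz, and $(1+s_j)/(1+ps_j)\le1/p$. Summing the scalar inequalities and using (6) gives (8) and (9), with $\Gamma=C/p$ and $\Lambda=2h$.

*Quadratic losses, $c=p^2$.* Take
$$\Phi=\Phi_0+\frac{\Omega(1-\sigma)}{2-\sigma}\langle Hw,r\rangle,\qquad \mathcal E=\langle g,w\rangle+\|d\|^2.$$
Here $\tilde r=w$, so $\langle Hw,r\rangle$ changes by $\langle g,\tilde w-r\rangle=\ell\langle g,(2-\sigma)d-kg\rangle$. The terms in $\langle g,d\rangle$ cancel again. Since $k^2=p^2(1-\sigma)$ and $q^2+k^2=p^2\Omega$, the coefficient of $\|g\|^2$ is
$$\frac{p^2\Omega\sigma}{2(2-\sigma)}\le p^3.$$
By (6), $p^3\|g\|^2\le(p/4)\langle g,w\rangle$, which gives the first inequality of (8). Moreover, $\langle Hw,r\rangle\ge-h\ell^2\|d\|^2/4\ge-\|d\|^2/9$, so $\Phi\ge\Phi_0/2$. Bound (9) follows as before. Thus (8) holds with $\Gamma=Ch$ and $\Lambda=h$.

In every case, a large enough $C_1$ ensures $N\ge352\,\Gamma\Lambda$.

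**Noise.** Let $A=\operatorname{avg}\|u_i-v\|^2$ and $B=\operatorname{avg}\|z_i-w\|^2$. A mean minimizes the average squared distance, so we may bound $A^+$ and $B^+$ using the old centers:
$$
\mathbb E_tA^+\le(1-p)A+2pG,\qquad \mathbb E_tB^+\le(1-p)B+p(A+G).
$$
Hence $\Psi=2A+B$ satisfies $\mathbb E_t\Psi^+\le(1-p/2)\Psi+5pG$. Splitting each difference in (4) at $w$ gives
$$N\mathbb E_t(\|\xi\|^2+\|\zeta\|^2)\le2p(\Psi+2G).$$
The noise has mean zero and $\nabla\Phi$ is $\Gamma$-Lipschitz, so $\mathbb E_t\Phi^+\le\tilde\Phi+2p\Gamma(\Psi+2G)/N$. For $\mathcal V=\Phi+8\Gamma\Psi/N$, we obtain
$$
\mathbb E_t\mathcal V^+\le\Phi-\frac p4\mathcal E+\frac{44p\Gamma}NG+\Big(1-\frac p4\Big)\frac{8\Gamma}N\Psi\le\Big(1-\frac{p\nu}C\Big)\mathcal V.
$$
The last step uses $44\Gamma G/N\le\mathcal E/8$ and (8).

Initially $d=0$, so $\Phi\le Ch\Delta$ by (9), while $\Psi\le3h^2\Delta$. Since $\|w\|^2\le8h\mathcal V$ and $\nu=h/\kappa$, the theorem follows. ∎

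## Appendix B: Proof of Theorem 2, Parts 1–3

We may assume $\rho<1$. Take the scalar losses $\eta F_i(w)=sw^2/2$ with $s\in\{\nu,h\}$, and let $w^0=1$. These instances belong to all three classes.

**The mean.** The sequence $m_t=\mathbb Ew^t$ obeys (5), with $m_0=1$, $m_1=1-cs$ and characteristic polynomial
$$
\chi(x)=(1-x)^2-(\sigma+cs)(1-x)+abs .
$$
We have $\chi(m_1)=(a-c)(b-c)s$. If $c=\min\{a,b\}$, then $m_t=(1-cs)^t$, and so
$$\rho\ge\max\{|1-c\nu|,|1-ch|\}\ge\frac{\kappa-1}{\kappa+1}.$$
This proves part 1, and also parts 2 and 3 for such channels.

Now let $c<\min\{a,b\}$, and let $x_1,x_2$ be the roots of $\chi$. Neither equals $m_1$. The identity $m_{t+1}-x_1m_t=x_2^t(m_1-x_1)$ and its symmetric version give $|x_1|,|x_2|\le\rho$. Therefore
$$
(1-\rho)^2\le\chi(1)=abs\le4,\qquad \sigma+cs=2-x_1-x_2\le4,
$$
$$
\frac\sigma{abs}\le\frac{\chi'(1)}{\chi(1)}=\frac1{1-x_1}+\frac1{1-x_2}\le\frac2{1-\rho}.
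$$
Using both values of $s$, we obtain
$$
S^2\le\alpha\kappa,\qquad \alpha\le4,\qquad ch\le4,\qquad S\le2\alpha/\sigma=2qh.\tag{10}
$$
In particular, $S\le2\sqrt\kappa$.

**The variance.** Take $s=h$ and put $\beta=\chi(0)=1-\sigma-(c-ab)h$. Write $[X]=\sum_{t\ge0}\mathbb E\operatorname{avg}(X_i^t)^2$. Then $1\le[w]<\infty$ and $[y]=(h-1)^2[w]$.

The second moments of $u_i$ and $z_i$ obey stable linear recursions driven by those of $y_i$. Summing these recursions gives
$$a[u]=1+a[y],\qquad b[z]=1+c[y]+k[u].$$
Hence $[z]\ge[y]$. Since $\operatorname{avg}y_iz_i=(1-h)w^2$, it follows that $[y-z]\ge2h(h-1)[w]$.

Next, $u_i^+-z_i^+$ equals $y_i-z_i$ with probability $a-c$, equals $u_i-z_i$ with probability $1-\sigma$, and vanishes otherwise. Thus $\sigma[u-z]=(a-c)[y-z]$. By (4),
$$
N[\xi]\ge(1-b)\,q\,[y-z]\ge2(1-b)\,qh(h-1)[w].\tag{11}
$$

The solutions $(\omega_j)_{j\ge0}$ of the recursion with polynomial $\chi$ form a two-dimensional space of square-summable sequences. On this space the left shift has norm at most $1$ and determinant $\beta$. Its smaller singular value is therefore at least $|\beta|$, which means that
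$$\omega_0^2\le(1-\beta^2)\sum_{j\ge0}\omega_j^2 .$$
By linearity, $w^t-m_t$ is the sum of the responses to the earlier noise pairs $(\xi,\zeta)$. Each response is such a solution, with $\omega_0=\xi$. Responses from different rounds are uncorrelated. Hence $[\xi]\le(1-\beta^2)[w]$, and (11) gives
$$
2(1-b)\,qh(h-1)\le N(1-\beta^2).\tag{12}
$$

**Conclusion.** Suppose $S\ge16$. Since $q\le\sigma$ and $b\le\sigma$, (10) and (12) yield
$$
\sigma\le8/S\le1/2,\qquad qh\ge S/2,\qquad h\ge S^2/16,\qquad qh^2\le2N(1-\beta^2).\tag{13}
$$
Thus $S^3\le64N(1-\beta^2)$, which proves part 2. If $c\le ab$, then $\beta\ge1-\sigma$, so $1-\beta^2\le2\sigma\le16/S$. This gives $S^4\le1024N$ and the first claim of part 3.

Finally, let $a=b=p\le1/8$ and $c=p^2$, with $S>0$ arbitrary. Then $\rho^2\ge\beta=(1-p)^2$, so $S\le p\kappa$. By (10), $S\le8/\sigma\le8/p$. Since $p/2\le q\le p$ and $1-\beta^2\le4p$, (12) gives $h\le4\sqrt N$. Hence $S\le2qh\le8p\sqrt N$. ∎

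## Appendix C: Proof of Theorem 2, Part 4

Suppose that $S\ge C_0N^{1/4}$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ below do not depend on $C_0$. We construct instances that contradict $\rho<1$.

**Parameters.** Part 1 gives $c<\min\{a,b\}$, so (10) and (13) hold. Put
$$T=\lfloor S/(100\alpha)\rfloor,\qquad X=\alpha T,\qquad \phi=abT^2.$$
Since $\alpha\le4$, we have $S/200\le X\le S/100$, and we may assume $X\ge512$. We claim that
$$
\sigma T\le\frac1{50},\quad (1+\nu)\phi\le\frac1{2000},\quad c\le abT\le\frac{\min\{a,b\}}{50},\quad abN\ge\frac{S^4}{64N}.\tag{14}
$$
The four bounds follow, in order, from:

- $\sigma T\le2X/S$;
- $\phi\le(\sigma T)^2$ and $\nu\phi=X^2/(\alpha\kappa)\le X^2/S^2$;
- $c\le4/h=4abT/X$ and $\max\{a,b\}\le\sigma$;
- $ab\ge q^2$ and $q=(qh)^2/(qh^2)\ge S^2/(8N)$.

**The instance.** As in the chain constructions of [11], [13], coordinates stay exactly zero until they are activated. Here they form a tree.

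Fix a depth $n$. There is one coordinate $x_e$ for each word $e$ over $\{1,\dots,N\}$ of length $|e|\le n$. The children of $e$ are the words $ei$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,s\}\}$. Set
$$
R=\frac h{384T},\qquad \theta=\frac X{128},\qquad \lambda=\Big(\frac{R\theta h}{8N^2}\Big)^{1/2},\qquad \hat x_e=\lambda^{-|e|}x_e,
$$
and define
$$
\eta F_i(x)=\frac\nu2\|x\|^2+\frac h4\sum_e\lambda^{2|e|}\psi(\hat x_e)+R\theta\sum_{|e|<n}\lambda^{2|e|}\,\psi\Big(-1-\frac{\hat x_e}\theta-\frac{h\hat x_{ei}}{8N}\Big).
$$

In a direction $\delta$, the term indexed by $e$ in the last sum, including the factor $R\theta$, has curvature at most $(2R/\theta)\delta_e^2+(h/4)\delta_{ei}^2$. For fixed $i$, each coordinate occurs in that sum at most once as a parent and once as a child. The smoothness constant of $\eta F_i$ is therefore at most $\nu+h/4+2R/\theta+h/4\le h$, using $\kappa\ge S^2/4\ge4$. So the instance belongs to $\mathcal C$, and every $F_i$ is minimized at $0$.

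Let $w^0$ equal $-2\theta$ at the empty word and $0$ elsewhere. Then $\Delta=4\theta^2$ for every $n$.

From now on, coordinate $e$ is measured in units of $\lambda^{|e|}$. If $e$ has last letter $i_0$, the local step in that coordinate is
$$
y_i=(1-\nu)w-W+r_i,\qquad W=\tfrac h4\psi'(w),\qquad 0\le r_i\le R+N\mathbf 1_{\{i=i_0\}}.\tag{15}
$$
Here $r_i$ consists of $R\psi'(\cdot)$ from the link to the child $ei$ and, for $i=i_0$ only, $N\psi'(\cdot)$ from the link to the parent.

Say that $e$ *fires* at a given time if both of the following hold:

- In coordinate $e$, we have $u_{i_0}=z_{i_0}=N$, and $u_i=z_i=0$ for all $i\ne i_0$.
- Every $u_i$ and $z_i$ vanishes on all proper descendants of $e$.

**Step 1: a coordinate that fires is displaced.** Condition on the history up to a stopping time at which $e$ fires, and call that time $0$. We show that, in coordinate $e$,
$$
\Pr\{w^t\le-2\theta\}\ge3/4\qquad\text{for each }T<t\le2T.\tag{16}
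$$
We have $w^0=v^0=1$ and $W^0=h/4$. Define $P_0=1$, $Q_0=0$ and
$$
P_{j+1}=(1-k-c\nu)P_j+a(1-\nu)Q_j,\qquad Q_{j+1}=kP_j+(1-a)Q_j .
$$
Put $K_j=cP_j+aQ_j$. Solving (3) with $g=\nu w+W-\operatorname{avg}r_i$ gives
$$
w^t=P_t+Q_t-\sum_{s<t}K_{t-1-s}\big(W^s-\operatorname{avg}r_i^s\big)+M_t,\tag{17}
$$
where $M_t=\sum_{s<t}(P_{t-1-s}\,\xi^s+Q_{t-1-s}\,\zeta^s)$.

By induction, $1/2\le P_j\le2$ and $bj/4\le Q_j\le2bj$ for $j\le2T$. Indeed, the bounds for smaller indices and (14) give
$$|P_j-1|\le4bT+4c\nu T+8(1+\nu)\phi<1/2,$$
and the bounds on $Q_j$ follow from $Q_j=k\sum_{l<j}(1-a)^{j-1-l}P_l$. Consequently $0\le K_j\le6abT$ for $j\le2T$, and $K_j\ge abT/4$ for $T\le j\le2T$.

All $W^s$ are nonnegative. Keeping only $W^0$ in (17), we get, for $T<t\le2T$,
$$
w^t\le3-\frac X{16}+12\phi(R+1)+M_t\le4-\frac X{32}+M_t.\tag{18}
$$
Since $\phi h=XT\ge1$, (17) also gives $|w^s-M_s|\le C\phi h$ for all $s\le2T$.

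It remains to bound $M_t$. Let $Y=\max_{s\le2T}\mathbb E\operatorname{avg}(y_i^s-u_i^0)^2$, which is finite. The larger of $\mathbb E\operatorname{avg}(u_i^s-u_i^0)^2$ and $\mathbb E\operatorname{avg}(z_i^s-u_i^0)^2$ starts at zero and grows by at most $aY$ per round. Both are therefore at most $2aTY$. By (4) and $c\le abT$,
$$N\mathbb E(\zeta^s)^2\le4aY,\qquad N\mathbb E(\xi^s)^2\le12abTY.$$
Noise terms from different rounds are uncorrelated, and $bT\le1$. Hence $\mathbb EM_s^2\le C\phi Y/N$ for $s\le2T$.

Now (15) and $1+\nu\le1/\phi$ give
$$
Y\le C\Big(\phi^{-2}\max_{s\le2T}\mathbb E(w^s)^2+h^2+N\Big)\le C(h^2+N)+\frac{CY}{\phi N}.
$$
Since $\phi N\ge abN\ge C_0^4/64$, the last term is at most $Y/2$. Thus $Y\le C(h^2+N)$, and
$$
\mathbb EM_t^2\le C\Big(\frac{X^2}{abN}+1\Big).
$$
For large $C_0$, Chebyshev's inequality gives $|M_t|\le X/128$ with probability at least $3/4$. On this event, (18) gives $w^t\le-X/64=-2\theta$. This proves (16).

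**Step 2: each child fires with probability at least $\phi/4$.** Keep the same conditioning, let $|e|<n$, and fix a child $ei$. For $T<t\le2T$, let $\mathcal A_t$ be the event that all of the following occur:

1. Device $i$ receives no broadcast in rounds $0,\dots,t-1$, and $w^t\le-2\theta$ in coordinate $e$.
2. Its links in round $t$ are $(D,U)=(1,0)$.
3. Among the next $T$ rounds, there is a first one in which its links are not $(0,0)$, and in that round they are $(0,1)$.

By (16), the first condition has probability at least $3/4-2aT\ge1/2$. The other two depend only on later erasures. Hence, by (14),
$$
\Pr(\mathcal A_t)\ge\tfrac12(a-c)\cdot T(b-c)(1-\sigma T)\ge abT/4 .
$$
These $T$ events are disjoint, so their union has probability at least $\phi/4$.

We check that $ei$ fires on $\mathcal A_t$. As long as $w$ vanishes on the subtree rooted at $ei$, every local step also vanishes there, except possibly that of device $i$ in coordinate $ei$. Device $i$ first refreshes in round $t$. The argument of $\psi'$ in the link from $e$ to $ei$ is then at least $1$, so the device stores exactly $N$ in coordinate $ei$. By the third condition, this value is delivered before it is overwritten, and at that moment $ei$ fires. This happens within $4T$ rounds of the firing of $e$.

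**Step 3: growth.** Let $\tau_\emptyset=0$, and let $\tau_{ei}$ be the first time after $\tau_e$ at which $ei$ fires, or $\infty$ if there is none. By the choice of $w^0$, the one-letter word $i$ fires at time $2$ if the links of device $i$ in the first two rounds are $(1,0)$ and $(0,1)$. Applying Step 2 at the successive stopping times shows that each word of length $n$ satisfies
$$
\Pr\{n\le\tau_e\le4nT\}\ge(a-c)(b-c)(\phi/4)^{n}.
$$
At time $\tau_e$, coordinate $e$ of $w$ equals $\lambda^n$ in the original units. Summing over the $N^n$ words gives
$$
\sum_{t=n}^{4nT}\mathbb E\|w^t\|^2\ge(a-c)(b-c)\Big(\frac{N\lambda^2\phi}4\Big)^n .
$$
Finally, $\phi R=X/384$ and $h\ge S^2/16$, so
$$
\frac{N\lambda^2\phi}4=\frac{X^2h}{32\cdot384\cdot128\,N}\ge\frac{S^4}{CN}\ge2
$$
for large $C_0$.

Neither $\Delta$ nor $T$ depends on $n$. For every $n$, the worst-case ratio in (2) is therefore at least a fixed positive multiple of $2^n/n$ at some time $t\ge n$. This contradicts $\rho<1$, so $S<C_0N^{1/4}$. ∎
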